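\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Recovering the Intensity of an Intensity Dot Product Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Intensity Dot Product Graph is generated by a Poisson population of individuals with latent positions in $\R^{2d}$ and exponential lifetimes, who can connect only if their lives overlap. Dalla Riva and Dalla Riva, who introduced the model, left open whether the intensity can be recovered from the graph. We solve this problem for a single unlabelled graph, with no timestamps and with isolated nodes missing. Let $\Lambda$ be the expected population and $\lambda$ the scale of the mean degree. All intensities can be estimated uniformly consistently if and only if $\lambda\ge\Lambda^{-o(1)}$, so the mean degree may be bounded or even tend to zero. For $d\ge2$, under positivity and a generic rank condition, the minimax error in Wasserstein distance, modulo changes of latent coordinates, has order
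\[
\min\Big\{1,\ \Lambda^{-1/(2d)}+\frac{\log(1+\lambda^{-1/2})}{\log\big(2+\Lambda/(1+\lambda)^d\big)}\Big\}
\]
for every population size and every mean lifetime. Revealing all birth and death times does not improve this rate.
\end{abstract}

\section{Introduction}

How much does one network tell us about the population that produced it? Intensity Dot Product Graphs (IDPGs)~\cite{idpg} make this question precise. Their parameter is an intensity $\rho$ on a latent space, and their nodes are a random sample from it. Finite lifetimes limit who can meet whom, and produce every density between a dense graph and a nearly empty one. Section~10 of~\cite{idpg} poses the recovery of $\rho$ as an open problem. Three things stand in the way. A node of bounded degree cannot be located in the latent space. Isolated nodes are never seen. And a node may have many edges either because of its position or because it lived long.

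Earlier work addresses neighbouring problems. For Random Dot Product Graphs and their relatives, spectral embedding estimates the latent distribution when degrees diverge~\cite{lei,levin,agterberg}, and minimax rates are known for individual positions~\cite{yan} and for step graphons~\cite{klopp}. At bounded degree, even the parameters of a two-block model can be impossible to estimate~\cite{mns}. Bickel, Chen and Levina~\cite{bcl} showed that counts of ``wheels'', which are disjoint paths sharing a hub, identify a generic sparse graphon. They noted that inverting these moments is very ill-conditioned, and gave no rate for the graphon. In spatial graphs with observed locations, Abbe, Baccelli and Sankararaman~\cite{abs} showed that triangles detect communities at any constant degree; see also~\cite{bernard}. Outside network models, the law of $N$ coin biases, each tossed $k$ times, can be learned at rate $\max\{1/k,(k\log N)^{-1/2}\}$ over a wide range of $k$~\cite{tian,vinayak}, and unequal, observed numbers of tosses are treated in~\cite{lee}. In an IDPG the number of tosses is hidden, and each bias depends on two unknown positions.

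In this paper we determine when, and how accurately, the intensity can be recovered.

\begin{enumerate}
\item \textbf{The exact threshold for recovery.} With no assumption on the intensity, uniformly consistent estimation is possible exactly when the degree scale is at least $\Lambda^{-o(1)}$ (Theorem~\ref{thm:threshold}).

\item \textbf{The minimax rate at every density.} On a nonparametric class with no smoothness assumption, we find the optimal error up to constant factors, from vanishing lifetimes to the perennial model (Theorem~\ref{thm:rate}). The estimator sees no times, while the lower bound allows all of them to be seen.

\item \textbf{A way to remove network noise exactly.} We attach to each node a \emph{packing polynomial}. It gives unbiased estimates of band-limited functions of the node's expected motif counts, and these counts determine its position and lifetime. The main technical result bounds the fluctuations of this polynomial up to frequencies of order $\sqrt\lambda$ (Proposition~\ref{prop:moment}).
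\end{enumerate}

We take the use of path densities as coordinates from~\cite{bcl}. Unbiased estimation of an approximating polynomial, and lower bounds by moment matching, follow the approach of~\cite{tian,vinayak}.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:small} the threshold. Section~\ref{sec:packing} introduces the packing polynomial, and Section~\ref{sec:upper} builds the optimal estimators. Section~\ref{sec:discussion} lists open questions. Two longer derivations are in the Appendix.

\section{Intensity Dot Product Graphs}\label{sec:model}

\subsection{The generating model}

Let $B^d_+$ be the non-negative part of the unit ball of $\R^d$, let $\Omega=B^d_+\times B^d_+$, and put $D=2d$. A position $x=(g,r)\in\Omega$ has a giving and a receiving coordinate, and the affinity kernel is $K(x,x')=g\cdot r'$. Write the intensity as $\rho=\Lambda\mu$, with $\mu$ in the set $\cP$ of probability measures on $\Omega$.

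We use the finite-lifetime rule $\mathbf R_\eta$ of~\cite{idpg}, with observation window $W$. We measure time in units of the mean lifetime $\eta$, and set $T=W/\eta$. There are $\mathrm{Poisson}(\Lambda)$ individuals. Individual $v$ has a position $x_v\sim\mu$, a birth time $t_v$ uniform on $[0,T]$ and a lifetime $\tau_v\sim\mathrm{Exp}(1)$, all independent. It lives during $I_v=[t_v,t_v+\tau_v]$. For $v\ne v'$ with $I_v\cap I_{v'}\neq\emptyset$, the edge $v\to v'$ is present independently with probability $K(x_v,x_{v'})$. We omit self-loops. The case $T=0$ is the perennial rule. An individual meets on average a number of others of order
\[
\lambda=\frac{\Lambda}{\max(1,T)} .
\]

We use two facts repeatedly. The first is the multivariate Mecke formula~\cite[Ch.~4]{last}, which computes expected sums over tuples of distinct individuals as integrals. The second concerns individuals placed on the vertices of a tree. Given all their lifetimes and one birth time, removing leaves one by one gives
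\begin{equation}\label{eq:tree}
P(\text{lives overlap along every edge})\le\prod_{\text{edges }ij}\frac{1+\tau_i+\tau_j}{\max(1,T)} .
\end{equation}

\subsection{The inference problem}

We observe one unlabelled directed graph, with its isolated nodes deleted. Estimators may use $d$, $T$, $\Lambda$ and auxiliary randomness. Since latent coordinates are not unique, we use the standard $L^1$ pseudometric between kernels,
\[
\delta(\mu,\nu)=\inf_\pi\iint|K(x_1,x_2)-K(x_1',x_2')|\,\pi(dx_1,dx_1')\,\pi(dx_2,dx_2'),
\]
where $\pi$ ranges over couplings of $\mu$ and $\nu$. It dominates the cut distance. It is at most $1$, and at most $2\cW(\mu,\nu)$, where $\cW$ is the Wasserstein-1 distance. The minimax risk over a class $\cP'\subseteq\cP$ is
\[
\mathcal R(\cP')=\inf_{\hat\mu}\sup_{\mu\in\cP'}\E\,\delta(\hat\mu,\mu).
\]
For a directed graph $\Gamma$ without loops, its \emph{density} is $\hom(\Gamma,\mu)=\E\prod_{i\to j}K(x_i,x_j)$, with the $x_i$ independent of law $\mu$. A \emph{rooted density} holds the position of one vertex fixed.

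\subsection{Walk coordinates}

Let $\Sigma_G=\int gg^\top d\mu$ and $\Sigma_R=\int rr^\top d\mu$. Define
\[
\mathbf a_1=\int r\,d\mu,\quad \mathbf b_1=\int g\,d\mu,\quad \mathbf a_{j+1}=\Sigma_R\mathbf b_j,\quad \mathbf b_{j+1}=\Sigma_G\mathbf a_j .
\]
Let $U_\mu$ and $V_\mu$ have columns $\mathbf a_1,\dots,\mathbf a_d$ and $\mathbf b_1,\dots,\mathbf b_d$, and put $H_\mu=V_\mu^\top U_\mu$. The \emph{walk coordinates} of $x=(g,r)$ are
\[
y=y_\mu(x)=(y^+,y^-)=(U_\mu^\top g,\ V_\mu^\top r)\in[0,1]^D ,
\]
and $\bar\mu$ denotes their law. The $j$th entry of $y^+$ is the rooted density of the path with $j$ edges of alternating directions, rooted at an end, whose first edge leaves the root. For $y^-$ the first edge enters the root. Similarly, $(H_\mu)_{ij}$ is the density of an alternating path with $i+j-1$ edges. When $H_\mu$ is invertible,
\begin{equation}\label{eq:kernel}
K(x,x')=y^+(x)^\top H_\mu^{-1}\,y^-(x').
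\end{equation}

\begin{definition}[Regular intensities]
For $\kappa>0$, the class $\cP_\kappa$ consists of the $\mu\in\cP$ such that $|\det H_\mu|\ge\kappa$, and $K(x,x')\ge\kappa$ for all $x,x'\in\operatorname{supp}\mu\setminus\{0\}$.
\end{definition}

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $\kappa$. They may change from line to line.

\medskip\noindent\textbf{Genericity.} Let $\mathsf Q$ be an axis-parallel closed box with distinct side lengths in the interior of $B^d_+$, and let $\mu_0$ be uniform on $\mathsf Q\times\mathsf Q$. The uniform law on $\mathsf Q$ has a mean $\mathbf m$ with positive entries and a diagonal covariance $\Sigma$ with distinct entries. For $\mu_0$ we get $\mathbf a_j=\mathbf b_j=(\Sigma+\mathbf m\mathbf m^\top)^{j-1}\mathbf m$. For $j\le d$ these span the same space as the $\Sigma^{j-1}\mathbf m$, which is $\R^d$ by Vandermonde's determinant. So $\mu_0\in\cP_{\kappa_0}$ for some $\kappa_0=\kappa_0(d)>0$. Since $\det H_\mu$ is a polynomial in the first two moments of $\mu$, it is non-zero on an open dense subset of $\cP$.

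\medskip\noindent\textbf{Unknown total intensity.} Individuals at the origin are invisible, and $\cP_\kappa$ allows an atom there. So $\Lambda$ need only be an upper bound on the total intensity, correct up to a constant factor. The \emph{active mass} $m_\mu=\mu(\Omega\setminus\{0\})$ is at least $c$, by the determinant condition. It is estimated along with $\mu$, because $\delta(\mu,\nu)\ge\kappa|m_\mu^2-m_\nu^2|$ on $\cP_\kappa$.

\begin{lemma}[Equivalence of losses]\label{lem:loss}
For $\mu,\nu\in\cP_\kappa$ we have $\delta(\mu,\nu)\asymp\cW(\bar\mu,\bar\nu)+\|H_\mu-H_\nu\|$. Moreover $\delta(\mu,\nu)\asymp\inf_A\cW(\mu,A\nu)$, where an invertible matrix $A$ acts by $(g,r)\mapsto(Ag,A^{-\top}r)$.
\end{lemma}

\begin{proof}
The matrices $U,V,H$ and their inverses are bounded on $\cP_\kappa$. So \eqref{eq:kernel} gives the upper bound on $\delta$ in the first claim. For the lower bound, fix a coupling and replace the kernel one edge at a time in the path densities defining $y$ and $H$.

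The action of $A$ preserves $K$. Since $K\in[0,1]$ under both measures, this gives $\delta\le C\cW(\mu,A\nu)$. Conversely, take $A=U_\mu^{-\top}U_\nu^\top$. Its action differs from $y_\mu^{-1}\circ y_\nu$ only by $V_\mu^{-\top}(H_\mu-H_\nu)U_\nu^{-1}r$ in the second coordinate, and the first claim applies.
\end{proof}

\section{The limits of inference}\label{sec:results}

\begin{theorem}[Recovery threshold]\label{thm:threshold}
Fix $d\ge1$. Along any sequence of parameters $(\Lambda,T)$ with $\Lambda\to\infty$,
\[
\mathcal R(\cP)\to0\quad\text{if and only if}\quad\lambda\ge\Lambda^{-o(1)} .
\]
\end{theorem}

\begin{theorem}[Minimax rate]\label{thm:rate}
Fix $d\ge2$ and $0<\kappa\le\kappa_0(d)$. For all $\Lambda\ge2$ and $T\ge0$,
\[
c\,\varepsilon\le\mathcal R(\cP_\kappa)\le C\varepsilon,\qquad
\varepsilon=\min\Big\{1,\ \Lambda^{-1/(2d)}+\frac{\log(1+\lambda^{-1/2})}{\log\big(2+\Lambda/(1+\lambda)^d\big)}\Big\}.
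\]
For $d=1$ the lower bound always holds, and the upper bound holds when $\lambda\le\sqrt\Lambda$. The lower bound persists if all individuals and their life intervals are revealed.
\end{theorem}

For $d\ge2$ and any small fixed $a>0$, the formula contains four regimes.

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Degree scale} & \textbf{Minimax error}\\
\hline
$\lambda\le\Lambda^{-a}$ & $1$\\
$\Lambda^{-a}\le\lambda\le1/2$ & $\log(1/\lambda)/\log\Lambda$\\
$1/2\le\lambda\le\Lambda^{1/d-a}$ & $1/(\sqrt\lambda\,\log\Lambda)$\\
$\lambda\ge\Lambda^{1/d}$ & $\Lambda^{-1/(2d)}$\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Interpretation.} In the last regime the graph gives the same rate as observing the latent positions themselves. In the third, the error is smaller by a factor $\log\Lambda$ than the noise level $\lambda^{-1/2}$ of a typical node. It is also smaller than the rate for coins tossed $\lambda$ times each. The gain comes from rare individuals who live for a time of order $\log\Lambda$. The estimator has to exploit them without being told who they are.

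\section{A resolution obstruction}\label{sec:lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
\textbf{Step 1: The hypotheses.} Take integers $k\ge1$ and $M\ge3$, and put $h=1/k$. Divide $\mathsf Q\times\mathsf Q$ into a grid of $k^D$ congruent cells. In each cell, rescale $g_1$ to a variable $z\in[-1,1]$ and let
\[
\varphi(z)=\operatorname{sign}\sin\big((M+1)\arccos z\big).
\]
This function is orthogonal on $[-1,1]$ to all polynomials of degree below $M$. Indeed, after substituting $z=\cos\vartheta$, this says that $\operatorname{sign}\sin((M+1)\vartheta)$ is orthogonal to $\sin j\vartheta$ for $j\le M$.

For a choice $\sigma$ of one sign per cell, let $\mu_\sigma$ have density $1\pm\varphi/2$ with respect to $\mu_0$. Every $\mu_\sigma$ has the same first two moments as $\mu_0$. So all lie in $\cP_\kappa$ and share the same linear isomorphism $y$.

In each cell $\varphi$ is constant on $M+1$ slabs, whose relative widths satisfy $\sum w_i^2\ge1/(M+1)$. On the cells where $\sigma$ and $\sigma'$ differ, test against the signed distance to the boundary of the slab. With Lemma~\ref{lem:loss} this gives
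\[
\delta(\mu_\sigma,\mu_{\sigma'})\ge c\,h^D\,\frac hM\,\#\{\text{cells where }\sigma\ne\sigma'\}.
\]
By Assouad's lemma~\cite[Ch.~2]{tsybakov}, the risk is at least $ch/M$, provided that changing one sign changes the law of the data by at most $1/2$ in total variation.

\textbf{Step 2: Changing one sign.} Reveal all life intervals, and switch the law of the positions from $\mu_\sigma$ to $\mu_{\sigma'}$ one individual at a time. When switching $v$, condition on all other positions and all edges not at $v$. Let $n_v$ be the number of lives overlapping $I_v$, and let $L_{\mathbf e}(x)$ be the probability of the edge pattern $\mathbf e$ at $v$ when $x_v=x$.

Within the changed cell, fix all coordinates except $z$. In-edges do not depend on $z$. Each possible out-edge has probability $p+bz$, with $p\in[c,1-c]$ and $|b|\le h$. For complex $\zeta$ we have $|p+\zeta|\le p+\re\zeta+|\zeta|^2/(2p)$. Hence, on the complex circle $|z|=\varrho\ge2$,
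\[
\sum_{\mathbf e}|L_{\mathbf e}|=\prod\big(|p+bz|+|1-p-bz|\big)\le(1+Ch^2\varrho^2)^{n_v}.
\]
Integration against $\varphi$ kills the Taylor terms of $L_{\mathbf e}$ of degree below $M$. By Cauchy's estimate for the other terms, the switch costs at most $h^D\varrho^{-M}(1+Ch^2\varrho^2)^{n_v}$ in total variation.

Now sum over $v$ with the Mecke formula. Given $I_v$, the count $n_v$ is Poisson with mean at most $\lambda(2+\tau_v)$. Take $\varrho=c_1/(h\sqrt\lambda)$ with $c_1$ small. If $\varrho\ge2$, the total cost is at most
\[
\Lambda h^D\varrho^{-M}\,\E e^{(2+\tau)/4}\le4\Lambda h^D\varrho^{-M}.
\]

\textbf{Step 3: The parameters.} Take $k=\lceil C_1\sqrt{1+\lambda}\,\rceil$, with $C_1\ge1$ so large that $\varrho\ge2(1+\lambda^{-1/2})$, and
\[
M=3+\Big\lceil\log\big(2+\Lambda/(1+\lambda)^d\big)\big/\log\varrho\Big\rceil .
\]
The cost is then at most $1/2$. Also $h/M$ is at least $c$ times the minimum of $1$ and the logarithmic term in $\varepsilon$.

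Alternatively take $k=\lceil(2\Lambda)^{1/D}\rceil$ and $M=3$. The changed cell is then occupied with probability at most $1/2$, which gives the bound $c\Lambda^{-1/D}$. This second bound holds even if positions are revealed.
\end{proof}

\section{Recovery from small subgraphs}\label{sec:small}

Individuals alive at the same moment can all interact. As a result, a sparse IDPG contains subgraphs with cycles about as often as trees of the same size. A \emph{copy} of $\Gamma$ is an injective edge-preserving map from $\Gamma$ into the observed graph.

\begin{lemma}[Subgraph densities]\label{lem:counts}
Let $\Gamma$ be weakly connected with $k\ge2$ vertices. Let $p_\Gamma$ be the probability that $k$ independent lives overlap along every edge of $\Gamma$. The number of copies of $\Gamma$, divided by $\Lambda^kp_\Gamma$, has mean $\hom(\Gamma,\mu)$ and variance at most $C_k\Lambda^{-1}\max(1,\lambda^{1-k})$.
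\end{lemma}

\begin{proof}
The mean follows from the Mecke formula and the independence of positions and times. We have $p_\Gamma\asymp_k\max(1,T)^{1-k}$. The upper bound is \eqref{eq:tree} for a spanning tree. For the lower bound, require all lifetimes to exceed $1$ and all births to lie within $\min(1,T)/2$ of that of the first vertex. Thus $\Lambda^kp_\Gamma\asymp_k\Lambda\lambda^{k-1}$.

In the second moment of the count, disjoint pairs of copies contribute exactly the squared mean. An intersecting pair forms a connected graph on $j\in[k,2k-1]$ vertices, and such pairs contribute at most $C_k\Lambda\lambda^{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
If $\lambda\le\Lambda^{-a}$ along a subsequence for some $a>0$, Section~\ref{sec:lower} keeps the risk away from zero.

Now suppose $\lambda\ge\Lambda^{-o(1)}$, and fix $N$. Let $P^N_\mu$ be the law of the perennial graph on $N$ labelled individuals. By inclusion--exclusion, it is a polynomial in the densities of connected graphs on at most $N$ vertices. Choose $\hat\mu\in\cP$ to minimize the largest discrepancy from the estimates of these densities in Lemma~\ref{lem:counts}. Then $\E\,\mathrm{TV}(P^N_{\hat\mu},P^N_\mu)\to0$ uniformly in $\mu$. It suffices to prove
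\[
\delta(\mu,\nu)\le\mathrm{TV}(P^N_\mu,P^N_\nu)+o(1)\qquad(N\to\infty),
\]
uniformly in $\mu$ and $\nu$, and then let $N$ grow slowly.

Couple the two adjacency matrices $A,A'$ optimally, together with their latent positions. Let $P,P'$ be the matrices of affinities, each of rank at most $d$. The entries of $A-P$ are conditionally independent, bounded, and centred off the diagonal, so $\E\|A-P\|_{\rm op}\le C\sqrt N$~\cite{latala}. The same holds for $A'-P'$. When $A=A'$, the empirical measures of the positions satisfy
\[
\delta(\mu_N,\nu_N)\le\frac{\|P-P'\|_F}N\le\frac{\sqrt{2d}}N\big(\|A-P\|_{\rm op}+\|A'-P'\|_{\rm op}\big).
\]
Finally, $\E\,\delta(\mu,\mu_N)\le2\E\,\cW(\mu,\mu_N)\to0$ uniformly, since $\Omega$ is compact. The triangle inequality completes the proof.
\end{proof}

\section{The packing polynomial}\label{sec:packing}

In this section $\mu\in\cP_\kappa$, $\Lambda$ is large and $\lambda\le\sqrt\Lambda$. Thus $T\ge\sqrt\Lambda$, and births occur at rate $\lambda$. Put
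\[
s=\max(d,2),\qquad q=\frac{2s}{2s-1},\qquad\gamma=1-\frac1q=\frac1{2s}.
\]

Declare each individual a \emph{pilot}, a \emph{root} or a \emph{probe}, independently and uniformly. Assign each probe uniformly to one of $L=\lceil\lambda/(3\lambda_*)\rceil$ \emph{groups}, where $\lambda_*=\lambda_*(d)\le1$ is a small constant fixed in Appendix~\ref{app:moment}. These classes are independent Poisson processes. Each group has birth rate $\lambda_1=\lambda/(3L)\le\lambda_*$, and $\lambda_1\asymp\min(1,\lambda)$. Our statistics will not depend on the classes of unobserved individuals.

\subsection{Separating position from lifetime}

Let $\Gamma_1,\dots,\Gamma_D$ be the rooted paths that define $y_1,\dots,y_D$. Let $\Gamma_0$ be the triangle with root $o$ and edges $o\to i$, $o\to j$, $i\to j$. We call these graphs \emph{motifs}. The motif $\Gamma_j$ has $s_j\le s$ non-root vertices, and it stays connected when its root is deleted.

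By \eqref{eq:kernel}, the rooted density of $\Gamma_0$ is a quadratic form $Q_\mu(y)$. Its coefficients are polynomials in $H_\mu^{-1}$ and the second moments of $\bar\mu$. On $\operatorname{supp}\bar\mu\setminus\{0\}$ we have $Q_\mu\ge\kappa^3m_\mu^2\ge c_0$ for a constant $c_0>0$.

Suppose for a moment that probes are born on the whole time line. Given a root of lifetime $\tau_0=\tau$, we integrate over the birth times that make a motif possible. For a path with $k$ edges this gives $\E\prod_{i=1}^k(\tau_{i-1}+\tau_i)$. For the triangle, the last birth must fall in the other two lives, which gives $\E(\tau\tau_1+\tau\tau_2+\tau_1\tau_2)=2\tau+1$. Each of these has the form $A_j(\tau+\beta_j)$, with known constants $A_j,\beta_j>0$.

For a root $v$, let $X_j$ count the copies of $\Gamma_j$ rooted at $v$ whose other vertices lie in one given group. Define
\[
\theta_{v,j}=\frac{\E[X_j\mid x_v,I_v]}{A_j\lambda_1^{s_j}},\qquad 0\le j\le D .
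\]
On the whole line, $\theta_v=\theta^\mu(y(x_v),\tau_v)$, where
\begin{equation}\label{eq:theta}
\theta^\mu(y,\tau)=\big((\tau+\beta_0)Q_\mu(y),\ (\tau+\beta_1)y_1,\dots,(\tau+\beta_D)y_D\big).
\end{equation}
In the window $[0,T]$ the entries of $\theta_v$ are no larger. Paths are linear in $y$ and the triangle is quadratic, while both grow linearly in $\tau$. This is what separates position from lifetime.

\subsection{Unbiased exponentials}

\begin{definition}[Packing polynomial]
A \emph{packing} at a root $v$ is a possibly empty set of copies of motifs rooted at $v$, disjoint except at $v$, each having all its other vertices in a single group. For $\xi\in\mathbb C^{D+1}$, set
\[
Z_v(\xi)=\sum_{\text{packings}}\ \prod_{j=0}^D\Big(\frac{\xi_j}{LA_j\lambda_1^{s_j}}\Big)^{\#\text{copies of }\Gamma_j\text{ in the packing}} .
\]
Define coefficients by $Z_v(\xi)=\sum_\alpha N_{v,\alpha}\xi^\alpha$ and $Z_v(\xi)e^{-\xi\cdot\theta_v}=\sum_\alpha M_{v,\alpha}\xi^\alpha$.
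\end{definition}

The polynomial $Z_v$ can be computed from the graph, and it equals $1$ if $v$ is isolated. Because the copies in a packing are disjoint, the Mecke formula gives
\begin{equation}\label{eq:unbiased}
\E[N_{v,\alpha}\mid x_v,I_v]=\frac{\theta_v^\alpha}{\alpha!},\qquad\text{hence}\qquad\E[M_{v,\alpha}\mid x_v,I_v]=0\quad(\alpha\ne0).
\end{equation}
Also $M_{v,0}=1$. If $F$ is a Schwartz function with compact Fourier support, then
\begin{equation}\label{eq:expand}
Z_v(\partial)F(0)=\sum_\alpha M_{v,\alpha}\,\partial^\alpha F(\theta_v).
\end{equation}
This is immediate for exponentials, and follows for $F$ by Fourier inversion. So the left side estimates $F(\theta_v)$, and every error term has mean zero.

Rare cliques contain factorially many packings. For this reason we control a moment of order just above one.

\begin{proposition}[Moment bound]\label{prop:moment}
Let $R=c\min(\lambda^s,\sqrt\lambda)$ with $c$ small enough. For all complex $\xi$ with $\|\xi\|_\infty\le R$,
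\[
\E\big[\,|Z_v(\xi)e^{-\xi\cdot\theta_v}|^q\mid x_v,I_v\big]\le e^{(1+\tau_v)/4}.
\]
This holds for probes born in $[0,T]$ and for probes born on the whole line.
\end{proposition}

The proof is in Appendix~\ref{app:moment}. Let $R'=c'\min(1,\lambda^s)$ with $c'$ small. Since $\|\theta_v\|\le C(1+\tau_v)$, Cauchy's formula and Minkowski's inequality give
\begin{equation}\label{eq:coeff}
\E\big[|R^{|\alpha|}M_{v,\alpha}|^q\mid x_v,I_v\big]\le e^{(1+\tau_v)/2},\qquad
\E\big[|R'^{\,|\alpha|}N_{v,\alpha}|^q\mid x_v,I_v\big]\le e^{(1+\tau_v)/2}.
\end{equation}
The right side has finite mean under the exponential law.

\subsection{Averaging over roots}

Roots that live at the same time share probes, so their polynomials are dependent.

\begin{lemma}[Averaging]\label{lem:average}
On an extended probability space there are polynomials $Z_v^\circ$, one for each root, with the following properties.
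\begin{enumerate}
\item[(a)] Given the positions and lives of all roots, $Z_v^\circ$ has the law of the packing polynomial of $v$ with probes born on the whole line.
\item[(b)] Outside an event of probability $2/\Lambda$, we have $Z_v^\circ=Z_v$ for all roots except the \emph{boundary roots}, born within $C\log\Lambda$ of $0$ or $T$.
\item[(c)] Let $M_v$ be a fixed real function of $(x_v,\tau_v,Z_v^\circ)$ with $\E[|M_v|^q\mid x_v,\tau_v]\le e^{(1+\tau_v)/2}$. Let $G(x,\tau)\in\R^m$ satisfy $\|G\|_1\le1$. Then $Y=\frac3\Lambda\sum_vG(x_v,\tau_v)M_v$ satisfies
\[
\E\|Y-\E Y\|_1\le C\big(\min(1,m/\Lambda)^\gamma+\Lambda^{-\gamma/3}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=2\log\Lambda$. Cut $[0,T]$ into $J\ge\Lambda^{1/3}$ equal blocks, of length between $(s+2)b$ and $2(s+2)b$. For the roots born in block $j$, compute $Z_v^\circ$ as follows. Keep the probes born in that block and its neighbours, with their edges to each other and to these roots. On the rest of the line use fresh probes with fresh edges, independently for each $j$. This gives (a), and blocks with the same index modulo $3$ give independent sums.

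Except with probability $(\Lambda+J\lambda)e^{-b}\le2/\Lambda$, two things hold. All original lifetimes are at most $b$. And for each interior $j$, no fresh probe born before block $j-1$ survives a time $b$ into that block. A chain of at most $s$ overlaps from a root of block $j$ then meets only kept probes, in either process. This gives (b).

For (c), let $p_k=\E[|G_k(x,\tau)|e^{(1+\tau)/2}]$, so that $\sum_kp_k\le C$. For a sum of a function $f\ge0$ over a Poisson process, the Mecke formula and $q\le2$ give $\E(\sum f)^q\le\int f^q+(\int f)^q$. Apply Minkowski's inequality given the roots, and then this bound. The sum of $G_kM_v$ over one block has $q$th moment at most $n_k+n_k^q$, where $n_k=\Lambda p_k/(3J)$.

The von Bahr--Esseen inequality~\cite{bahr} states that $\E|\sum\zeta_j|^q\le2\sum\E|\zeta_j|^q$ for independent centred $\zeta_j$ and $1\le q\le2$. In each residue class it yields
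\[
\E|Y_k-\E Y_k|\le C\big(\Lambda^{-\gamma}p_k^{1/q}+J^{-\gamma}p_k\big).
\]
Sum over $k$, using $\sum_kp_k^{1/q}\le Cm^\gamma$. When $m>\Lambda$, use $\E\|Y\|_1\le C$ instead.
\end{proof}

\section{Recovery at the optimal rate}\label{sec:upper}

We now prove the upper bound in Theorem~\ref{thm:rate}. Since $\delta\le1$ and $\varepsilon\ge\Lambda^{-1/2}$, we may assume that $\Lambda$ is large, and we may discard events of probability $O(\Lambda^{-1/2})$. All minimizations are carried out to within $1/\Lambda$ over a countable dense subset, so the estimators are measurable.

\subsection{Reduction to Lipschitz statistics}

The pilots form an IDPG of total intensity $\Lambda/3$. Apply Lemma~\ref{lem:counts} to it, for all orientations of paths with at most $2d$ edges. Let $\tilde\mu\in\cP_\kappa$ minimize the largest discrepancy from these estimates. The densities involved include the entries of $H_\mu$ and the second moments of $\bar\mu$. Hence
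\begin{equation}\label{eq:pilot}
\E\Big[\|H_{\tilde\mu}-H_\mu\|+\sup_{[0,1]^D}|Q_{\tilde\mu}-Q_\mu|\Big]\le C\Lambda^{-1/2}\max(1,\lambda^{-d}).
\end{equation}
If $\lambda\le\Lambda^{-c}$ then $\varepsilon$ is bounded below, and there is nothing to prove. Otherwise, for $c$ small, the right side of \eqref{eq:pilot} is at most $C\varepsilon$.

Let $\cF$ be the set of $1$-Lipschitz functions on $[0,1]^D$ that vanish at $0$. We will construct statistics $\hat I(f)$ such that, apart from discarded events,
\begin{equation}\label{eq:goal}
\E\sup_{f\in\cF}|\hat I(f)-\bar\mu(f)|\le C\varepsilon .
\end{equation}
Then choose $\hat\mu\in\cP_\kappa$ to minimize $\nu\mapsto\sup_{\cF}|\hat I(f)-\bar\nu(f)|+\|H_\nu-H_{\tilde\mu}\|$. Kantorovich duality and Lemma~\ref{lem:loss} give $\E\,\delta(\hat\mu,\mu)\le C\varepsilon$.

We need one standard bound. Let $w\ge0$ be bounded, with $\E w(\tau)=1$, and write $y_v=y(x_v)$. For a Poisson sample of mean size $n\asymp\Lambda$,
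\begin{equation}\label{eq:empirical}
\E\sup_{f\in\cF}\Big|\frac1n\sum_vw(\tau_v)f(y_v)-\bar\mu(f)\Big|\le C\|w\|_\infty e_\Lambda,\qquad
e_\Lambda=\begin{cases}\Lambda^{-1/D},&d\ge2,\\ \Lambda^{-1/2}\log\Lambda,&d=1.\end{cases}
\end{equation}
This is Dudley's chaining bound, since $\cF$ has uniform-norm entropy $O(a^{-D})$ at scale $a$~\cite{vdvw}.

Let $\lambda_0$ be a large constant, fixed in Section~\ref{sec:middle}. We prove \eqref{eq:goal} in three ranges.

\subsection{Bounded and vanishing degree: $\lambda\le\lambda_0$}

Here paths suffice. Take a non-zero multi-index $\alpha$ with $\alpha_0=0$. By \eqref{eq:theta} and \eqref{eq:unbiased}, on the whole line
\[
\E N_{v,\alpha}=c_\alpha\int y^\alpha d\bar\mu,\qquad c_\alpha=\frac1{\alpha!}\,\E\prod_j(\tau+\beta_j)^{\alpha_j}\ge\frac{|\alpha|!}{\alpha!}\ge1 .
\]
Estimate $\int y^\alpha d\bar\mu$ by $\frac3{\Lambda c_\alpha}\sum_vN_{v,\alpha}$. Isolated roots contribute zero. By \eqref{eq:coeff} and Lemma~\ref{lem:average} with $m=1$, the mean error is at most $CR'^{\,-|\alpha|}\Lambda^{-\gamma/3}$. This includes the boundary roots, whose expected share is $O(\log\Lambda/T)$.

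By Jackson's theorem, each $f\in\cF$ is uniformly within $C/k$ of a polynomial of degree at most $k$ in each variable. We may take its constant term to be zero. Since it is bounded on the cube, its coefficients have absolute sum at most $C^k$. Define $\hat I(f)$ by replacing each monomial with its estimate. The left side of \eqref{eq:goal} is then at most
\[
C/k+(C/R')^{Dk}\Lambda^{-\gamma/3}.
\]
Take $k=\lfloor c\log\Lambda/\log(2+1/\lambda)\rfloor$ with $c$ small. If $k=0$ then $\varepsilon$ is bounded below. Otherwise the second term is at most $\Lambda^{-\gamma/6}$, and the total is at most $C\varepsilon$.

\subsection{Growing degree: $\lambda_0<\lambda\le\sqrt\Lambda$}\label{sec:middle}

The packing polynomial resolves $\theta$ at scale $\lambda^{-1/2}$. For a root of lifetime about $\ell$, this resolves $y$ at scale $\lambda^{-1/2}/\ell$. The next lemma selects such roots by a band-limited function of $\theta$, without distorting the law of their positions. It is proved in Appendix~\ref{app:test}.

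\begin{lemma}[Selecting long lives]\label{lem:test}
There are constants $B_0,\ell_0$ such that the following holds for $\nu\in\cP_\kappa$, $B\ge B_0$ and integers $\ell\ge\ell_0$. There is a function $w$ supported in $[\ell,2\ell]$, with $0\le w\le e^{2\ell}$ and $\E w(\tau)=1$. There is also a linear map $f\mapsto F_f$ from Lipschitz functions on $[0,1]^D$ to real Schwartz functions on $\R^{D+1}$ with Fourier support in $[-B,B]^{D+1}$. For $f\in\cF$ they satisfy $\|F_f\|_\infty+\|\nabla F_f\|_\infty\le e^{C\ell}$ and
\[
\big|F_f(\theta^\nu(y,\tau))-w(\tau)f(y)\big|\le\frac{C(1+w(\tau))}{B\ell}
\]
for all $\tau\ge0$ and all $y\in[0,1]^D$ with $y=0$ or $Q_\nu(y)\ge c_0/2$.
\end{lemma}

Take $B=R/2\asymp\sqrt\lambda$, and fix $\lambda_0\ge1$ so that $B\ge B_0$. With a small constant $c_2$, put
\[
\cN=\max(1,\Lambda/\lambda^d),\qquad\ell=\ell_0+\lfloor c_2\log\cN\rfloor .
\]
Then $1/(B\ell)\le C\varepsilon$. Apply the lemma with $\nu=\tilde\mu$, which is independent of the roots and probes. By \eqref{eq:pilot} we may discard the event that $\sup|Q_{\tilde\mu}-Q_\mu|>c_0/2$.

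For $f\in\cF$, let $f^\sharp$ be its piecewise multilinear interpolant on the grid of mesh $1/\lceil B\ell\rceil$. It is $\sqrt D$-Lipschitz and within $C/(B\ell)$ of $f$. With $F=F_{f^\sharp}$, define
\[
\hat I(f)=\frac3\Lambda\sum_{\text{roots }v}\big(Z_v(\partial)F(0)-F(0)\big).
\]
Isolated roots again contribute zero. We bound the error uniformly in $f$, in three steps.

\medskip\noindent\textbf{Step 1: Passing to the whole line.} Dropping the terms $F(0)$ costs $C/(B\ell)$, by Lemma~\ref{lem:test} at $y=0$, $\tau=0$. Bernstein's inequality for band-limited functions gives
\begin{equation}\label{eq:bernstein}
\|\partial^\alpha F\|_\infty\le e^{C\ell}B^{|\alpha|-1}\qquad(\alpha\ne0).
\end{equation}
Together with \eqref{eq:expand}, \eqref{eq:coeff} and $B=R/2$, this shows that $\sup_f|Z_v(\partial)F(0)|$ has mean at most $e^{C\ell}$ for any birth time. The same holds for $Z_v^\circ$. By Lemma~\ref{lem:average}(b), replacing every $Z_v$ by $Z_v^\circ$ costs $e^{C\ell}\log\Lambda/T\le e^{C\ell}e_\Lambda$. We now expand by \eqref{eq:expand}, with $\theta_v=\theta^\mu(y_v,\tau_v)$.

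\medskip\noindent\textbf{Step 2: The term $\alpha=0$.} This is $\frac3\Lambda\sum_vF(\theta_v)$. Replacing $\theta^\mu$ by $\theta^{\tilde\mu}$ costs $e^{C\ell}\Lambda^{-1/2}$, by \eqref{eq:pilot} and the gradient bound. Lemma~\ref{lem:test} and \eqref{eq:empirical} then show that the term differs from $\bar\mu(f)$ by at most $C/(B\ell)+e^{C\ell}e_\Lambda$ in mean.

\medskip\noindent\textbf{Step 3: The terms $\alpha\ne0$.} The function $f^\sharp$ is determined linearly by the vector $\mathbf c(f)\in[-1,1]^m$ of its difference quotients along grid edges, where $m\le C(B\ell)^D$. Its Lipschitz constant is at most $\sqrt D\|\mathbf c(f)\|_\infty$. By \eqref{eq:bernstein} and the Hahn--Banach theorem,
\[
\partial^\alpha F\big(\theta^\mu(y(x),\tau)\big)=e^{C\ell}B^{|\alpha|-1}\,G_\alpha(x,\tau)\cdot\mathbf c(f),\qquad\|G_\alpha\|_1\le1,
\]
with $G_\alpha$ independent of $f$. Choosing the admissible vector of least Euclidean norm makes it measurable. Apply Lemma~\ref{lem:average}(c) to $G_\alpha$ and $R^{|\alpha|}M_{v,\alpha}$. Here $\E Y=0$ by \eqref{eq:unbiased}. Since $\sum_\alpha(B/R)^{|\alpha|}=2^{D+1}$, all these terms together contribute at most
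\[
e^{C\ell}B^{-1}\big(\min(1,m/\Lambda)^\gamma+\Lambda^{-\gamma/3}\big)\le e^{C'\ell}B^{-1}\cN^{-\gamma/3}.
\]

The total error is therefore at most
\[
\frac C{B\ell}+e^{C\ell}\big(B^{-1}\cN^{-\gamma/3}+e_\Lambda\big).
\]
If $\cN=1$, then $d\ge2$ and $\ell=\ell_0$, and this is at most $C\varepsilon$. If $\cN>1$, then $e_\Lambda\le C\lambda^{-1/2}\cN^{-1/(D+1)}$; for $d=1$ this uses $\cN\ge\sqrt\Lambda$. For $c_2$ small enough, the whole bound is then at most $C/(B\ell)$. This proves \eqref{eq:goal}.

\subsection{Dense graphs: $\lambda>\sqrt\Lambda$ and $d\ge2$}

Now $\lambda^{-1/2}\le\Lambda^{-1/D}$, so it suffices to locate individuals to mean accuracy $\lambda^{-1/2}$. The window may be short, however, and its boundary cannot be neglected. We deal with this by first recovering who met whom.

\medskip\noindent\textbf{Step 1: The overlap graph.} Let $O$ be the interval graph of the lives of the active individuals, those with $x_v\ne0$. Except with probability $C/\Lambda$, it has $N\le2\Lambda$ vertices and maximum degree at most $\Delta=C\lambda\log\Lambda$. Let $\hat O$ be an interval graph with the fewest edges that contains the observed graph, with directions ignored. Unobserved vertices are left isolated. Then $|\hat O|\le|O|$, so $|\hat O\setminus O|\le|O\setminus\hat O|$.

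Given all positions and lives, a fixed interval graph that misses $j$ edges of $O$ contains the observed graph with probability at most $(1-\kappa)^j$. There are at most $(2N)!$ interval graphs on these vertices. Hence $|O\triangle\hat O|\le C\Lambda\log\Lambda$, except with probability $C/\Lambda$.

Delete from $\hat O$ all edges at vertices of degree above $2\Delta$. More than half the edges at such a vertex lie outside $O$, so the bound on $|O\triangle\hat O|$ persists.

\medskip\noindent\textbf{Step 2: Ratios of path counts.} Fix a path motif $\Gamma_j$ with $k$ edges. For an active individual $v$, let $A_v$ count its copies rooted at $v$ in the whole graph. Let $O_v$ and $\hat O_v$ count the $k$-edge paths from $v$ in $O$ and $\hat O$. Step~1 gives
\begin{equation}\label{eq:paths}
\frac1\Lambda\sum_v\frac{|\hat O_v-O_v|}{\lambda^k}\le\frac{C|O\triangle\hat O|\,\Delta^{k-1}}{\Lambda\lambda^k}\le\frac{C(\log\Lambda)^k}\lambda .
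\end{equation}
Write $\E_v$ for expectation given $(x_v,I_v)$. Then
\[
\E_vA_v=\lambda^kV_v\,y_j(x_v),\qquad\E_vO_v=\lambda^kV_v\,m_\mu^k ,
\]
where $V_v$ is $\max(1,T)^k$ times the probability that $k$ independent lives form a chain of overlaps starting from $I_v$. As in Lemma~\ref{lem:counts}, \eqref{eq:tree} bounds both conditional variances by $C(1+\tau_v)^2\lambda^{2k-1}$.

If $T=0$ then $V_v=1$. Otherwise put $T_1=\min(1,T)$. Let the $k$ others have lifetimes above $1$ and be born in the leftmost interval of length $T_1$ in $[0,T]$ that contains $t_v$, the first of them before $t_v+\tau_v$. This shows $V_v\ge c\min(1,t_v/T_1+\tau_v)$. Consequently $P(V_v\le a)\le Ca^2$ and $\E[(1+\tau_v)/V_v]\le C$.

Let $\hat m$ be the number of observed nodes divided by $\Lambda$. An active $v$ is isolated with probability at most $e^{-c\lambda V_v}$, where $V_v$ is taken for $k=1$. So $\E|\hat m-m_\mu|\le C\lambda^{-1/2}$. Define
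\[
\hat y_{v,j}=\min(1,\hat m^kA_v/\hat O_v),
\]
with $0/0=0$, and put $\hat y_v=0$ for unobserved $v$. For active $v$,
\[
|\hat y_{v,j}-y_j(x_v)|\le C|\hat m-m_\mu|+C\min\Big(1,\frac{|A_v-\E_vA_v|+|O_v-\E_vO_v|+|\hat O_v-O_v|}{\lambda^kV_v}\Big).
\]
Sum over $v$ and divide by $\Lambda$. The two centred counts contribute $C\lambda^{-1/2}$ in mean. For the last term, individuals with $V_v\le\lambda^{-1/4}$ contribute $C\lambda^{-1/2}$, and the others contribute $C\lambda^{-3/4}(\log\Lambda)^k$ by \eqref{eq:paths}. Inactive individuals have $\hat y_v=y_v=0$.

Thus $\hat I(f)=\Lambda^{-1}\sum_vf(\hat y_v)$ has error at most $C(\lambda^{-1/2}+e_\Lambda)$, by \eqref{eq:empirical} with $w=1$. This proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:rate}.\qed

\section{Discussion and future directions}\label{sec:discussion}

Sparsity caused by short lives preserves information that independent deletion of edges destroys. It leaves many small groups in which everyone could interact, and these identify every intensity. It also leaves a few long-lived individuals, and these set the rate. Several questions remain.

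\begin{itemize}
\item \textbf{Irregular intensities.} Theorem~\ref{thm:threshold} covers intensities with symmetries or vanishing affinities, but Theorem~\ref{thm:rate} does not. We do not know whether their rate is the same.
\item \textbf{One dimension.} For $d=1$ and $\lambda>\sqrt\Lambda$, the last estimator has error $O(\lambda^{-1/2}+e_\Lambda)$. This matches the lower bound only up to a factor $\log\Lambda$.
\item \textbf{Computation and adaptation.} We make no claim that the estimators run in polynomial time. They also use $d$, $\kappa$, the ratio $W/\eta$ and the exponential law of lifetimes.
\item \textbf{Evolving intensities.} When $\rho$ follows a partial differential equation, as proposed in~\cite{idpg}, our results apply to each graph generated from a frozen $\rho(t)$. Recovering the equation from one graph aggregated over time is open.
\end{itemize}

\appendix

\section{Derivations}

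\subsection{The moment bound}\label{app:moment}

We prove Proposition~\ref{prop:moment}. Fix the position of the root and its life $I$, of length $\tau$. Consider one group, and let $P(u)$ be the sum over packings within that group, with weight $u_j$ for each copy of $\Gamma_j$. Write $|u|=\|u\|_\infty$ and $\bar X=(\E X_0,\dots,\E X_D)$. We will show that, for complex $u$ with $|u|\le c$,
\begin{equation}\label{eq:onegroup}
\E|P(u)|^q\le\exp\big(q\re(u\cdot\bar X)+C|u|^2(1+\tau)\big).
\end{equation}

This suffices. The polynomial $Z_v(\xi)$ is a product of $L$ independent copies of $P(u)$, with $u_j=\xi_j/(LA_j\lambda_1^{s_j})$ and $Lu\cdot\bar X=\xi\cdot\theta_v$. For $\|\xi\|_\infty\le R$, the quantity $L|u|^2$ is as small as we wish once the constant in $R$ is small. The whole-line case follows by Fatou's lemma, letting the window grow in both directions.

\medskip\noindent\textbf{Step 1: Busy periods.} Let births continue after $T$, but ignore the extra individuals when counting copies. The number of group members alive is then an $M/M/\infty$ queue, started empty. Its \emph{busy periods} are the connected components of the union of the lives. Each copy has all its non-root vertices in one busy period, because motifs stay connected without their root. So $P=\prod_\omega P_\omega$, a product over busy periods, and $P_\omega=1$ unless $\omega$ meets $I$.

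Suppose $\omega$ has duration $S$ and $N$ members, numbered in order of birth. Let $a_i$ be the number alive just after the $i$th birth, and put $\Pi=\prod_ia_i$.

\medskip\noindent\textbf{Step 2: Counting packings.} We claim that the number $Y$ of packings in $\omega$ satisfies
\begin{equation}\label{eq:count}
Y\le C^N\Pi^{1/q}.
\end{equation}
Encode a packing as follows. For each member, record whether it is used, which vertex of which motif it plays, and whether it is the first-born non-root vertex of its copy. There are $C^N$ such records.

Every other used member $j$ is born while an older non-root member $i$ of the same copy is alive, since the lives of those members have connected union. Link $j$ to one such $i$. Record the rank $k_j$ of $i$, oldest first, among the group members alive at the birth of $j$. Put $k_j=1$ for members with no link to an older one. These data determine the packing.

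Clearly $k_j\le a_j$. Also $k_j\le a_i$, since anyone older than $i$ and alive at the birth of $j$ was alive at the birth of $i$. The links form a tree on each copy. Root this tree at a member with largest $a_i$, and charge each link to its endpoint farther from that member. Over one copy, which has at most $s$ members, this gives
\[
\prod k_j\le\frac{\prod a_i}{\max a_i}\le\Big(\prod a_i\Big)^{1-1/s}.
\]
So $\prod_{j\le N}k_j\le\Pi^{1-1/s}$. For $\sigma>1$, the number of sequences of $N$ positive integers with product at most $z$ is at most $z^\sigma(\sum_kk^{-\sigma})^N$. Taking $\sigma=(2s-1)/(2s-2)$ proves \eqref{eq:count}.

Let $X_\omega$ be the vector of motif counts in $\omega$. Its entries are at most $N^s$, and $|P_\omega-1-u\cdot X_\omega|\le|u|^2Y$. We use $|1+z|^q\le1+q\re z+|z|^2$, and $(a+b)^q\le a^q+qb(a+b)^{q-1}$ for $a,b\ge0$. Since $|1+u\cdot X_\omega|\le Y$, these and \eqref{eq:count} give
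\begin{equation}\label{eq:h}
|P_\omega|^q\le1+h,\qquad h=q\re(u\cdot X_\omega)+|u|^2\,\Xi\,\mathbf 1\{\omega\text{ meets }I\},\qquad\Xi=C_1^N\Pi ,
\end{equation}
for a large constant $C_1=C_1(d)$.

\medskip\noindent\textbf{Step 3: Integrability.} When $k$ members are alive, the next event is a birth with probability at most $\lambda_1/k$. A given sequence of births and deaths therefore has probability at most
\[
\prod_{i=2}^N\frac{\lambda_1}{a_i-1}\le\frac{(2\lambda_1)^{N-1}}\Pi .
\]
There are at most $4^N$ sequences with $N$ births. Given the sequence, $S$ is a sum of $2N-1$ independent exponential times of rate at least $1$, so $e^{S/2}$ has conditional mean at most $4^N$. Choosing $\lambda_*$ small, we obtain
\begin{equation}\label{eq:integrable}
\E[\Xi\,e^{S/2}]\le\sum_{N\ge1}(16C_1)^N(2\lambda_1)^{N-1}\le C .
\end{equation}

\medskip\noindent\textbf{Step 4: The product over busy periods.} While the queue is idle, busy periods start at rate $\lambda_1$. Each carries an independent mark, consisting of its relative times, its positions, and uniform variables that determine its edges, including those with the root. We reveal the whole mark when the period starts. Write $h_t$ for the value of $h$ if the period starts at time $t$. It vanishes for $t>\sup I$.

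Let $\phi(t)=e^{-\operatorname{dist}(t,I)/8}$. If $[t,t+S]$ meets $I$ then $\phi(t)e^{S/8}\ge1$, so
\[
|h_t|\le C|u|\,\Xi\,\phi(t)e^{S/8}.
\]
Let $\psi(t)$ be the expected sum of $h$ over all later periods, given that the queue is idle at $t$. An idle queue is idle again after time $r$ with probability $p(r)=\exp(-\lambda_1(1-e^{-r}))$. Thus
\[
\psi(t)=\lambda_1\int_t^\infty p(t'-t)\,\E h_{t'}\,dt' .
\]
Since $|p'(r)|\le e^{-r}$, differentiation and \eqref{eq:integrable} give $|\psi'(t)|\le C|u|\phi(t)$ almost everywhere. Put $\Delta_t=\psi(t+S)-\psi(t)$. Then $|\Delta_t|\le C|u|\min(S,\phi(t)e^{S/8})$. Conditioning on the next period gives the renewal equation
\[
\psi'(t)+\lambda_1\E[h_t+\Delta_t]=0 .
\]

Define $\tilde h_t=(1+h_t)e^{\Delta_t}-1\ge-1$. The stochastic exponential
\[
\mathcal M=\prod_\omega(1+\tilde h)\ \exp\Big(-\lambda_1\int_{\text{idle}}\E\tilde h_t\,dt\Big)
\]
is the terminal value of a non-negative local martingale started at $1$. Hence $\E\mathcal M\le1$. Since $\psi$ vanishes after $\sup I$, we have $\sum_\omega\Delta=-\psi(0)-\int_{\text{idle}}\psi'$. Therefore
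\[
\prod_\omega(1+h)=\mathcal M\exp\Big(\psi(0)+\int_{\text{idle}}\big(\psi'(t)+\lambda_1\E\tilde h_t\big)\,dt\Big).
\]
By the renewal equation, the integrand equals
\[
\lambda_1\E\big[h_t(e^{\Delta_t}-1)+e^{\Delta_t}-1-\Delta_t\big]\le\E\big[(|h_t\Delta_t|+\Delta_t^2)e^{|\Delta_t|}\big]\le C|u|^2\phi(t).
\]
The last step uses \eqref{eq:integrable} and $|u|\le c$. The integral of $\phi$ is at most $\tau+16$. Finally,
\[
\psi(0)=\E\sum_\omega h\le q\re(u\cdot\bar X)+|u|^2\lambda_1\E[\Xi(\tau+S)].
\]
With \eqref{eq:h} and \eqref{eq:integrable}, these bounds prove \eqref{eq:onegroup}.\qed

\subsection{The test functions}\label{app:test}

We prove Lemma~\ref{lem:test}. Write $Q=Q_\nu$ and $\mathcal Y=\{y\in[0,1]^D:Q(y)\ge c_0/2\}$. Rescale by $\vartheta=\theta/\ell=(\vartheta_0,\vartheta')$ and $\sigma=\tau/\ell$.

\medskip\noindent\textbf{Step 1: Solving for the lifetime.} For $y\in\mathcal Y$, $\sigma\in[1,2]$ and $\ell$ large, the point $\theta^\nu(y,\tau)/\ell$ lies in the compact set
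\[
\mathcal K=\{\vartheta:\ \|\vartheta\|\le C,\ \vartheta_0\ge c_0/4,\ Q(\vartheta')\ge c_0/4\}.
\]
Let $\mathcal U$ be a complex neighbourhood of $\mathcal K$ of small constant radius. By \eqref{eq:theta}, the lifetime solves
\[
\sigma\vartheta_0=\sigma\,(\sigma+\beta_0/\ell)\,Q\Big(\Big(\frac{\vartheta_j}{\sigma+\beta_j/\ell}\Big)_{j\ge1}\Big).
\]
For $\vartheta\in\mathcal U$ and $|\sigma|\ge c$, the right side is $Q(\vartheta')+O(1/\ell)$. By Rouch\'e's theorem, for large $\ell$ there is exactly one solution $\sigma(\vartheta)$ in a small disc of constant radius about $Q(\vartheta')/\vartheta_0$. It is holomorphic on $\mathcal U$, bounded, bounded away from zero, and real for real $\vartheta$.

Suppose $\vartheta=\theta^\nu(y,\tau)/\ell\in\mathcal U$ for some $y\in\mathcal Y$ and any $\tau\ge0$. The coordinate $\vartheta_0$ forces $\tau/\ell\asymp1$. So $\tau/\ell$ lies in that disc, and $\sigma(\vartheta)=\tau/\ell$.

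Multiply $(\vartheta_j/(\sigma(\vartheta)+\beta_j/\ell))_{j\ge1}$ by a $C$-Lipschitz cutoff that equals $1$ on $\mathcal K$ and is supported well inside $\mathcal U$. Then project onto $[0,1]^D$. The result is a $(C/\ell)$-Lipschitz map $\pi$ of $\theta\in\R^{D+1}$, with $\pi(\theta^\nu(y,\tau))=y$ for $y\in\mathcal Y$ and $\tau\in[\ell,2\ell]$.

\medskip\noindent\textbf{Step 2: A smooth selector.} We use Ehrenpreis cutoffs. Convolve the indicator of a neighbourhood of a compact set with $\ell$ smooth bumps of radius $c/\ell$. This gives a function with values in $[0,1]$, equal to $1$ on the set, whose derivatives of order $k\le\ell$ are at most $(C\ell)^k$.

Let $\zeta$ be such a cutoff for $\mathcal K$, supported well inside $\mathcal U$. Let $w_0$ be one for $[4/3,5/3]$, supported in $[1,2]$. Let $w(\tau)$ be $w_0(\tau/\ell)$ divided by its mean, which is at least $e^{-2\ell}$. Put
\[
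\chi_1(\theta)=\zeta(\vartheta)\,w(\ell\sigma(\vartheta)).
\]
By Step~1, $\chi_1(\theta^\nu(y,\tau))=w(\tau)$ for all $y\in\mathcal Y$ and $\tau\ge0$. Also $\chi_1(0)=0$.

To bound a derivative of $w_0\circ\sigma$ of order $1\le k\le\ell$ at a point of $\operatorname{supp}\zeta$, replace $w_0$ by its Taylor polynomial of degree $\ell$ there. At complex distance $z$, this polynomial is at most $e^{C\ell|z|}$. Cauchy's estimate on a polydisc of radius $ck/\ell$ then bounds the derivative by $k!\,(\ell/(ck))^ke^{Ck}\le(C\ell)^k$. Returning to the variable $\theta$, Leibniz's rule gives
\[
\|\partial^\alpha\chi_1\|_\infty\le e^{2\ell}C^{|\alpha|}\qquad(|\alpha|\le\ell).
\]

\medskip\noindent\textbf{Step 3: Band-limiting.} Fix a real Schwartz kernel of integral $1$, dilate it to have Fourier support in $[-B/2,B/2]^{D+1}$, and let $\mathcal S$ be convolution with it. This operator is bounded on $L^\infty$, commutes with derivatives, and satisfies $\|(1-\mathcal S)h\|_\infty\le C\operatorname{Lip}(h)/B$.

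The function $\chi=\chi_1-(1-\mathcal S)^\ell\chi_1$ is a combination of positive powers of $\mathcal S$ applied to $\chi_1$. So it is Schwartz, with Fourier support in the same cube. It satisfies $\|\chi\|_\infty+\|\nabla\chi\|_\infty\le e^{C\ell}$. For $B\ge B_0$,
\[
\|\chi-\chi_1\|_\infty\le e^{2\ell}(C/B)^\ell\le\frac{C'}{B\ell}.
\]
Set $F_f=\chi\cdot\mathcal S(f\circ\pi)$. It is linear in $f$ and has the required Fourier support and size. For $f\in\cF$, the function $f\circ\pi$ is bounded and $(C/\ell)$-Lipschitz, so
\[
|F_f-\chi_1\cdot(f\circ\pi)|\le\frac{C(1+\chi_1)}{B\ell}.
\]
Evaluating at $\theta^\nu(y,\tau)$ proves the lemma.\qed

\subsection{Notation}

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Meaning}\\
\hline
$\Lambda$, $T$, $\lambda$ & Total intensity, window in mean lifetimes, degree scale\\
$\delta$, $\cW$, $\varepsilon$ & Kernel distance, Wasserstein distance, minimax rate\\
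$y$, $\bar\mu$ & Walk coordinates and their law\\
$H_\mu$, $Q_\mu$ & Matrix of path densities, rooted triangle density\\
$\theta_v$ & Normalized expected motif counts at the root $v$\\
$Z_v$, $N_{v,\alpha}$, $M_{v,\alpha}$ & Packing polynomial, its raw and centred coefficients\\
$R$, $B$, $\ell$ & Radius of the moment bound, bandwidth, selected lifetime\\
\hline
\end{tabular}
\end{center}

\end{document}
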